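# Offline Change Detection under Contamination: Minimax Rates in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiple mean changes in a vector time series whose noise is a martingale difference sequence with conditional covariance at most $\Sigma$. An adversary who sees all the data may replace a fraction $\eta<1/2$ of the observations in every long window, and may also corrupt short bursts. We give an algorithm that counts and locates the changes without a window parameter, and we prove lower bounds for every $\Sigma$. The bounds on the detection boundary and on the localization error match up to constants, apart from one additive logarithmic term that matters only for very large jumps. The smallest detectable jump has order $\sqrt{\eta\|\Sigma\|}$ in every dimension. In contrast, the error in locating a jump of size $\theta$ contains the term $\eta\operatorname{tr}(\Sigma^2)/\theta^4$, however long the segments are. In one dimension, the error bound improves that of Bhatt, Fang and Li (2022) by a factor of order at least $1/\eta$ once the jumps are as large as the noise.

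## 1 Introduction

Offline change detection divides a recorded time series into stretches of constant mean. Sensor records make this hard in three ways: the noise is dependent, its tails are heavy, and some readings are simply wrong.

Bhatt, Fang and Li (2022) treat all three for scalar data. Their inliers have martingale noise and conditional second moment at most $\mathcal M$. At most a fraction $\eta$ of each window of length at least $k_0$ is corrupted. Their main result (Theorem 4 there) uses a scan window $w\gtrsim\max\{k_0,\eta^{-1}\log n\}$. If the changes are at least $2w$ apart and the jumps exceed a multiple of $\sqrt{\mathcal M\eta}$, then with high probability the count is correct and each change is located to within $w$.

This error does not decrease as the jumps grow, and the bound deteriorates as $\eta\to0$. No lower bound for change detection accompanies it. The authors also propose the multivariate problem, motivated by dimension-free mean estimation. We address these points together.

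### 1.1 Main Results

Let $\Sigma$ bound the conditional covariance, and put $\sigma^2=\|\Sigma\|$ and $r=\operatorname{tr}(\Sigma^2)/\sigma^4\in[1,d]$. Roughly, an interval $I$ may contain $\eta|I|+b$ corrupted points. The model above corresponds to $b=\eta k_0$. Define

$$
\varepsilon(h,x)=\eta+\frac{b+x}{h},\qquad
\ell(\theta,\Delta,x)=\Big(1+\frac{\sigma^2}{\theta^2}\Big)(b+x)+\frac{r\sigma^4}{\theta^4}\,\varepsilon(\Delta,x).\tag{1}
$$

Let the $k$th change have size $\theta_k$ and distance $\Delta_k$ to the nearest other change or endpoint. Put $x_k=\log(n/(\Delta_k\delta))$ and $\varepsilon_k=\varepsilon(\Delta_k,x_k)$.

1. **Counting.** The number of changes is recovered with probability at least $1-\delta$ if, for every $k$,
$$\Delta_k\gtrsim b+x_k,\qquad \theta_k^2\gtrsim\sigma^2\Big(\varepsilon_k+\sqrt{r\varepsilon_k/\Delta_k}\Big).$$
This allows segments far too short for the jump vector to be estimated.

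2. **Localization.** The $k$th change is then located to within $O(\ell(\theta_k,\Delta_k,x))$, except with further probability $e^{-x}$. One estimator achieves this for all $x\ge1$, with no factor $\log n$.

3. **Optimality.** For every $\Sigma$, both statements are minimax optimal up to constants if the jumps are $O(\sigma)$. They are optimal for all jump sizes if $b$ dominates the logarithmic terms.

The guarantees hold for every $\eta<1/2$. The algorithm runs in polynomial time if $\eta\le1/8$, and in time $O(n\log n)$ if $d=1$. For $d>1$ and $\eta>1/8$ it uses an exhaustive search. The constants are not optimized, so all comparisons concern rates.

### 1.2 Related Literature

Besides Bhatt et al. (2022), the closest work is Li and Yu (2021), on independent scalar data under Huber contamination. They find the detection boundary up to logarithms and prove a localization lower bound of order $\sigma^2/\theta^2$. The present results differ as follows.

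- Their upper bound is a tuned window of length at least of order $(1+\sigma^2/\min_k\theta_k^2)\log n$, and it requires $\eta<1/4$. They leave optimality over the whole parameter space open. In their model our bound is $O((1+\sigma^2/\theta_k^2)x)$, for every $\eta<1/2$.
- We allow vectors, dependent noise and an adaptive adversary. The second term of $\ell$ can then dominate. To our knowledge it has not been identified before, as either an upper or a lower bound.

Tang, Chen, Li and Yu (2026) study the online problem under heavy tails and Huber contamination, with independent observations and independent coordinates. Li, Chen, Wang and Yu (2023) study testing for a change under heavy tails without contamination. For uncontaminated light-tailed data, see Verzelen et al. (2023) for scalar localization without logarithms, and Pilliat, Carpentier and Verzelen (2023) for high-dimensional detection. Testing a Gaussian mean against an adaptive adversary takes $\sqrt d/\theta^2+d\eta^2/\theta^4$ samples up to logarithms (Narayanan, 2022; Canonne et al., 2023).

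Several ingredients are borrowed. Using only inner products between distinct observations follows Chen and Qin (2010). Well-behaved subsets of block means are used by Diakonikolas, Kane and Pensia (2020). We construct such subsets for martingales by the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013). Spectral filters for matrices with corrupted rows and columns appear in Acharya et al. (2022) and Canonne et al. (2023), and our deterministic version uses the charging rule of Bar-Yehuda and Even (1981). The bottom-up aggregation of tests follows Pilliat et al. (2023). Hiding a mean shift in rare spikes is a standard device for lower bounds. Here the spikes hide a posterior mean that evolves with the data.

## 2 Inner Product Estimation under Contamination

Let $X_1,\dots,X_n\in\mathbb R^d$ be adapted to a filtration $(\mathcal F_t)$. We use the Euclidean norm for vectors and the operator norm for matrices.

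**C1.** $\mathbb E[X_t\mid\mathcal F_{t-1}]=\mu_t$ is non-random.

**C2.** $\operatorname{Cov}(X_t\mid\mathcal F_{t-1})\preceq\Sigma$ for a non-random $\Sigma\ne0$.

The procedures use $\Sigma$ only through $\sigma$ and $r$.

### 2.1 Contamination Model

We observe $\widetilde X_1,\dots,\widetilde X_n$. The positions and values of the outliers may depend on the whole inlier sequence. Let $N(I)$ be the number of $t\in I$ with $\widetilde X_t\ne X_t$.

**C3.** For known $\eta,b\ge0$, every fixed interval $I$ and every $x>0$,
$$\mathbb P\big(N(I)>\eta|I|+b+\sqrt{2\eta|I|x}+x\big)\le e^{-x}.$$

**Remark.** The constraint of Bhatt et al. (2022) is
$$N(I)\le\eta|I|\quad\text{whenever }|I|\ge k_0.\tag{2}$$
It implies C3 with $b=\eta k_0$. If each position is corrupted independently with probability at most $\eta$, as in Huber's model, then C3 holds with $b=0$ by Bernstein's inequality.

Fix $\bar\eta\in[1/8,1/2)$ with $\eta\le\bar\eta$. Constants depend on $\bar\eta$ only. Put
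$$\gamma=(1-2\bar\eta)/42,\qquad\rho=\bar\eta+\gamma<1/2,\qquad C_0=16/\gamma^2.$$
For $\bar\eta=1/8$ we have $\rho=1/7$.

### 2.2 Estimation with Block Means

Take disjoint windows $I,I'$ of length $h$ and $J,J'$ of length $H\ge h$. Given $x\ge1$, set
$$q=\min\{h,\lceil C_0h\,\varepsilon(h,x)\rceil\},\qquad Q=\min\{H,\lceil C_0H\varepsilon(H,x)\rceil\}.$$
Cut each of $I,I'$ into $q$ consecutive blocks of length $m=\lfloor h/q\rfloor$, and each of $J,J'$ into $Q$ blocks of length $M=\lfloor H/Q\rfloor$. Discard the remainders. Let $Y_i,Y_i',Z_j,Z_j'$ be the observed block means. Define $\Psi_x(I,I';J,J')$ by any applicable rule below.

**(a) Medians, for $d=1$.** Put $\Psi_x=|(\operatorname{med}Y-\operatorname{med}Y')(\operatorname{med}Z-\operatorname{med}Z')|$.

**(b) Spectral filter, for $\bar\eta=1/8$.** Start with the matrix $G_{ij}=\langle Y_i-Y_i',Z_j-Z_j'\rangle/\sqrt{qQ}$. Give each row a budget $1/q$ and each column a budget $1/Q$. Let $(f,g)$ be a top pair of unit singular vectors of the current matrix. Row $i$ spends its budget at rate $f_i^2$, and column $j$ at rate $g_j^2$. When a budget runs out, delete that row or column and recompute $(f,g)$. Stop at time $2/3$, and let $\Psi_x$ be the norm of the remaining matrix. This needs at most $q+Q$ singular value computations.

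**(c) Exhaustive search, in general.** Consider all ways to choose at least a fraction $1-\rho$ of the blocks in each window. For each choice, maximize
$$|\langle\bar Y_U-\bar Y'_{U'},\bar Z_V-\bar Z'_{V'}\rangle|$$
over subsets $U,U',V,V'$ of the chosen blocks, each holding at least a fraction $1-2\rho$ of all blocks in its window. Bars denote averages. Let $\Psi_x$ be the smallest of these maxima.

The error of $\Psi_x$ is measured by
$$\nu(\theta;h,H,x)=\sigma^2\sqrt{\frac{r\,\varepsilon(H,x)}{h}}+\sigma^2\varepsilon(h,x)+\sigma\theta\sqrt{\varepsilon(h,x)}.$$

**Theorem 1.** *Assume C1–C3, $x\ge1$ and $h\ge C_0(b+x)$. Let the four windows be non-random, with $\mu_t$ equal to $\alpha,\alpha',\beta,\beta'$ on $I,I',J,J'$ respectively. Put $s=\langle\alpha-\alpha',\beta-\beta'\rangle$, let $\theta\ge\max\{\|\alpha-\alpha'\|,\|\beta-\beta'\|\}$, and write $\nu=\nu(\theta;h,H,x)$. There is a constant $C_1$ such that, with probability at least $1-8e^{-x}$,*
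$$|s|/21-C_1\nu\le\Psi_x\le14|s|+C_1\nu.\tag{3}$$

The first term of $\nu$ pairs the contamination level of the long windows with the length of the short ones. This pairing produces the localization rate.

## 3 Offline Change Detection

### 3.1 The Proposed Algorithm

Define the pair of windows
$$W_j(t,h)=\big((t-(j+1)h,\ t-jh],\ \ (t+jh,\ t+(j+1)h]\big).$$
The constant $C_2$ below is fixed in Lemma 9.

**Algorithm 1.** The input is the data, $\sigma,r,\eta,b$ and $\delta\in(0,1/2]$.

*Counting.*

1. For $h=1,2,4,\dots\le n$, put $\bar x_h=2\log(8n/(h\delta))$. If $h\ge C_0(b+\bar x_h)$, compute
$$S_h(t)=\Psi_{\bar x_h}(W_1(t,h);W_2(t,h)),\qquad t\in h\mathbb Z\cap[3h,n-3h].$$
Flag the open interval $(t-3h,t+3h)$ if $S_h(t)>C_1\nu(0;h,h,\bar x_h)$.
2. Visit the flagged intervals from shortest to longest, keeping each one that is disjoint from those already kept. Let $t_1<\dots<t_{\widehat K}$ be their centres. Put $t_0=0$ and $t_{\widehat K+1}=n$.

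*Localization, for each $k\le\widehat K$.*

3. Put $\widehat\Delta=\min\{t_k-t_{k-1},t_{k+1}-t_k\}$. Let $H$ be the power of two in $(\widehat\Delta/64,\widehat\Delta/32]$, and let $z$ be a multiple of $H$ nearest to $t_k$. If $S_H(z)$ is undefined or zero, output $\widehat\tau_k=t_k$. Otherwise round $S_H(z)$ down to $\vartheta^2\in2^{\mathbb Z}$, set $t=z$, and continue.
4. Define $y_h$ by the linear equation $C_2\ell(\vartheta,H,y_h)=h$. For $h=H,H/2,\dots$, as long as $y_h\ge1$, test each $t'\in h\mathbb Z$ with $|t'-t|\le3h$. The test *fires* if
$$\Psi_{y_h}(W_1(t',h);W_{10}(z,H))>\vartheta^2/500.$$
If some test at this level fires, move $t$ to one such $t'$.
5. Output $\widehat\tau_k=t$.

Step 4 is a bisection in which two long reference windows stay fixed while two short windows close in on the change.

The algorithm evaluates $\Psi$ at most $O(n+\widehat K\log n)$ times. With rule (a) and linear-time medians, each scale costs $O(n)$ in total, so the running time is $O(n\log n)$.

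### 3.2 The Analysis

**A1.** There are $0=\tau_0<\tau_1<\dots<\tau_{K+1}=n$ such that $\mu_{t+1}\ne\mu_t$ exactly when $t\in\{\tau_1,\dots,\tau_K\}$.

Put $\theta_k=\|\mu_{\tau_k+1}-\mu_{\tau_k}\|$ and $\Delta_k=\min\{\tau_k-\tau_{k-1},\tau_{k+1}-\tau_k\}$. Recall that $x_k=\log(n/(\Delta_k\delta))\ge1$ and $\varepsilon_k=\varepsilon(\Delta_k,x_k)$.

**A2.** $\Delta_k\ge C_*(b+x_k)$ for all $k$.

**A3.** $\theta_k^2\ge C_*\sigma^2\big(\varepsilon_k+\sqrt{r\varepsilon_k/\Delta_k}\big)$ for all $k$.

Up to constants, A3 says that $\theta_k\gtrsim\sigma\sqrt\eta$ and
$$\Delta_k\gtrsim\frac{\sigma^2}{\theta_k^2}\Big(b+x_k+\sqrt{r(b+x_k)}\Big)+\frac{\eta\operatorname{tr}(\Sigma^2)}{\theta_k^4}.$$

**Theorem 2.** *There are constants $C_*,C$ such that the following holds under C1–C3 and A1–A3. There is an event $\mathcal E$ of probability at least $1-\delta$ on which $\widehat K=K$, and for every $k\le K$ and $x\ge1$,*
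$$\mathbb P\big(\mathcal E,\ |\widehat\tau_k-\tau_k|>C\ell(\theta_k,\Delta_k,x)\big)\le e^{-x}.$$
*In particular,*
$$\mathbb P\Big(\widehat K=K,\ \ |\widehat\tau_k-\tau_k|\le C\ell\big(\theta_k,\Delta_k,\log(2K/\delta)\big)\text{ for all }k\Big)\ge1-2\delta.$$

To compare with Bhatt et al. (2022), take $d=1$, $\sigma^2\le\mathcal M$, $b=\eta k_0$ and $\delta=n^{-c}$. Their conditions on jumps and spacing, with large enough constants, imply A2–A3. The error bound becomes
$$O\big((1+\sigma^2/\theta_k^2)(\eta k_0+\log(K/\delta))\big).$$
This is always $O(w)$, and it is $O(\eta w)$ when $\theta_k\gtrsim\sigma$. It also involves the variance in place of the raw second moment.

**Corollary 3.** *Under C1–C3 and A1 alone, $\mathbb P(\widehat K\le K)\ge1-\delta$. In particular, if there is no change, none is reported with probability at least $1-\delta$.*

For the lower bounds, fix any $\Sigma,\eta,b$, any $\theta>0$, and an integer $1\le\Delta\le n/3$. Let $\mathcal P$ be the class of models satisfying C1–C3 and A1 with all $\theta_k\ge\theta$ and all $\Delta_k\ge\Delta$. It includes the models with $K=0$.

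**Theorem 4.**

*(i) Let $\delta\le1/50$ and $\varepsilon=\varepsilon(\Delta,\log(n/(\Delta\delta)))$. Suppose that*
$$\Delta\le b\qquad\text{or}\qquad\theta^2\le\tfrac1{60}\sigma^2\big(\varepsilon+\sqrt{r\varepsilon/\Delta}\big).$$
*Then every estimator has $\mathbb P(\widehat K\ne K)>\delta$ for some model in $\mathcal P$.*

*(ii) Let $x\ge3$, and let $w$ be an integer with $1\le w\le\min\{\Delta,(\ell(\theta,\Delta,x)-x)/5000\}$. Then every estimator has*
$$\mathbb P(|\widehat\tau_1-\tau_1|\ge w/2)>2e^{-x}$$
*for some model in $\mathcal P$ with $K=1$, $\theta_1=\theta$ and $\Delta_1\le2\Delta$.*

*(iii) If $b=\eta k_0\ge6\log(2n)$, both statements remain true when the adversary must obey (2).*

If $\theta_k=O(\sigma)$, then A3 implies A2 up to constants, and $\ell-x\asymp\ell$. If $b\gtrsim\max\{x,x_k\}$, then A2 reads $\Delta_k\gtrsim b$, and again $\ell-x\asymp\ell$. In either case Theorems 2 and 4 match. We do not claim that the lone logarithmic terms in A2 and in $\ell$ are necessary when $\theta_k\gg\sigma$.

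The adversary in Theorem 4 chooses positions independently of the inliers and never looks at future data. The construction does use dependent noise, so it makes no claim about the smaller class of independent inliers.

## 4 Proofs of Main Results

Theorem 1 rests on an adapted rule that discards few blocks and leaves a noise matrix of small norm. This rule is used only in the analysis. Theorem 2 applies Theorem 1 on dyadic grids. For Theorem 4 we build a mean-zero process that imitates a contaminated process with a random nonzero mean.

### 4.1 Proof of Theorem 1

**Lemma 5.** *Let $V_1,\dots,V_L$ be random vectors adapted to $(\mathcal G_j)$, with $\mathbb E[V_jV_j^\top\mid\mathcal G_{j-1}]\preceq\Gamma$ for a $\mathcal G_0$-measurable $\Gamma$. For $p\in(0,1)$ there is an adapted rule that rejects each $j$ with conditional probability at most $p$ given $\mathcal G_{j-1}$, and for which*
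$$\Big\|\sum_{j\text{ accepted}}V_jV_j^\top\Big\|\le\frac2p\big(\operatorname{tr}\Gamma+L\|\Gamma\|\big).$$

*Proof.* If $\Gamma=0$, accept everything. Otherwise put $u_j=\frac2p(\operatorname{tr}\Gamma+j\|\Gamma\|)$, and let $A_j$ be the sum of the accepted terms up to time $j$. We maintain
$$A_j\prec u_j\mathrm{Id},\qquad\operatorname{tr}\big(\Gamma(u_j\mathrm{Id}-A_j)^{-1}\big)\le p/2.$$
Both hold at $j=0$.

Let $R_0=(u_{j-1}\mathrm{Id}-A_{j-1})^{-1}$ and $R=(u_j\mathrm{Id}-A_{j-1})^{-1}$. These matrices commute, and $R_0-R\succeq(u_j-u_{j-1})R^2$. Hence
$$a:=\operatorname{tr}(\Gamma(R_0-R))\ge\tfrac2p\|\Gamma\|\operatorname{tr}(\Gamma R^2)\ge\tfrac2p\operatorname{tr}(\Gamma R\Gamma R)>0.$$
Accept $j$ if
$$V_j^\top RV_j+V_j^\top R\Gamma RV_j/a<1.$$
The left side has conditional expectation at most $\operatorname{tr}(\Gamma R)+p/2\le p$. Markov's inequality bounds the rejection probability.

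Rejection preserves both invariants. On acceptance, $V_j^\top RV_j<1$ gives the first. The Sherman–Morrison formula gives the second:
$$\operatorname{tr}\big(\Gamma(u_j\mathrm{Id}-A_j)^{-1}\big)=\operatorname{tr}(\Gamma R)+\frac{V_j^\top R\Gamma RV_j}{1-V_j^\top RV_j}\le\operatorname{tr}(\Gamma R)+a\le p/2.\qquad\square$$

The *noise* of a block is the average of $X_t-\mu_t$ over it. Put $p=\gamma/20$ and $\nu_0=8C_0\nu/p$.

**Lemma 6.** *With probability at least $1-8e^{-x}$, at least a fraction $1-\rho$ of the blocks in each window can be marked good so that:*

1. *good blocks contain no corrupted point;*
2. *good noises $\xi$ from $I,I'$ and $\zeta$ from $J,J'$ satisfy $|\langle\xi,\beta-\beta'\rangle|\le\nu_0$ and $|\langle\alpha-\alpha',\zeta\rangle|\le\nu_0$;*
3. *for each of the four pairs in $\{I,I'\}\times\{J,J'\}$, the matrix of inner products between good noises has norm at most $\sqrt{qQ}\,\nu_0$.*

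*Proof.* Martingale differences are orthogonal. So the noise of a block has conditional second moment at most $\Sigma/m$ (or $\Sigma/M$), given the past at the start of the block. The definitions give $Q\ge q\ge C_0(b+x)$ and
$$\frac1{qm}\le\frac2h,\qquad\frac1m\le4C_0\varepsilon(h,x),\qquad\frac1M\le4C_0\varepsilon(H,x)\le4C_0\varepsilon(h,x).\tag{4}$$

*Linear terms.* Reject a block of $I$ or $I'$ if $\langle\xi,\beta-\beta'\rangle^2>\sigma^2\theta^2/(pm)$, and use the corresponding rule in $J,J'$. Each rule rejects with conditional probability at most $p$. By (4), the remaining blocks satisfy item 2.

*Bilinear terms.* Consider the pair $(I,J)$, with noises $\xi_i,\zeta_j$, and suppose that $I$ comes first. Apply Lemma 5 to $\Sigma^{1/2}\xi_i$ with $\Gamma=\Sigma^2/m$. Also reject $i$ if $\xi_i^\top\Sigma\xi_i>r\sigma^4/(pm)$, which has conditional probability at most $p$. Let $\Xi$ have rows $\xi_i^\top$ for the indices passing these two rules, and zero rows otherwise. Then
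$$\|\Xi\Sigma\Xi^\top\|\le\frac{2\sigma^4(r+q)}{pm},\qquad\operatorname{tr}(\Xi\Sigma\Xi^\top)\le\frac{qr\sigma^4}{pm}.$$

The matrix $\Xi$ is determined before $J$ begins. So Lemma 5 applies to the vectors $\Xi\zeta_j$, with $\Gamma=\Xi\Sigma\Xi^\top/M$. On the accepted rows and columns,
$$\big\|(\langle\xi_i,\zeta_j\rangle)\big\|^2\le\frac{4\sigma^4(qr+Qr+qQ)}{p^2mM}\le qQ\,\nu_0^2,$$
where the last step uses (4). The middle expression is symmetric in $(q,m)$ and $(Q,M)$, so the same bound holds if $J$ comes first. Treat all four pairs in this way. Further deletions cannot increase a norm.

*Counting the bad blocks.* Call a block good if it is uncorrupted and passes every rule. A block faces at most five adapted rules, so its conditional rejection probability is at most $\gamma/4$. By the Azuma–Hoeffding inequality, more than $\gamma q/2$ blocks of $I$ are rejected with probability at most $e^{-\gamma^2q/8}\le e^{-x}$.

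We also have $\eta h\le\bar\eta q$, because either $q=h$ or $q\ge C_0\eta h\ge8\eta h$. So C3 gives, except with probability $e^{-x}$,
$$N(I)\le\bar\eta q+q/C_0+q/\sqrt{C_0}\le(\bar\eta+\gamma/2)q.$$
The same reasoning applies to the other three windows, and a union bound completes the proof. $\square$

Work on the event of Lemma 6. For good blocks, $\langle Y_i-Y'_{i'},Z_j-Z'_{j'}\rangle-s$ is a sum of four linear and four bilinear noise terms. Put $\kappa=1/2-\rho$. If $U,U',V,V'$ are sets of good blocks, each holding at least a fraction $\kappa$ of its window, then
$$\big|\langle\bar Y_U-\bar Y'_{U'},\bar Z_V-\bar Z'_{V'}\rangle-s\big|\le8\nu_0/\kappa.\tag{5}$$

*Rule (a).* At least a fraction $\kappa$ of the blocks are good and lie weakly below the median, and likewise weakly above it. So each median is a convex combination of two averages allowed in (5). The expression in (5) is affine in each of its four averages separately. Hence $|\Psi_x-|s||\le8\nu_0/\kappa$.

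*Rule (c).* Choosing the good blocks gives $\Psi_x\le|s|+8\nu_0/\kappa$. Every choice contains good blocks making up at least a fraction $1-2\rho$ of each window. Hence $\Psi_x\ge|s|-8\nu_0/\kappa$.

*Rule (b).* Call a row or column good if both its blocks are good. At most $2/7$ of the rows and $2/7$ of the columns are bad. On the good rows and columns, $G$ differs from the constant matrix with entries $s/\sqrt{qQ}$ by at most $8\nu_0$ in norm.

The rows spend $2/3$ in total, so at most $2/3$ of them are deleted. The same holds for the columns. Thus at least $1/21$ of the rows, and of the columns, are good and survive. This gives $\Psi_x\ge|s|/21-8\nu_0$.

For the upper bound, put $\lambda=|s|+8\nu_0$ and suppose that $\Psi_x>14\lambda$. Then the current matrix always has norm $\Lambda>14\lambda$. Restricting the singular vector equation to the good rows gives
$$\Lambda\|f_{\rm good}\|\le\lambda+\Lambda\|g_{\rm bad}\|.$$
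So $\|f_{\rm good}\|^2-\|g_{\rm bad}\|^2\le2\lambda/\Lambda<1/7$, which means $\|f_{\rm bad}\|^2+\|g_{\rm bad}\|^2>6/7$. By time $2/3$, the bad rows and columns have spent more than $4/7$. Their total budget is at most $4/7$, a contradiction.

Thus (3) holds with $C_1=(8C_0/p)\max\{112,8/\kappa\}$. $\square$

### 4.2 Proof of Theorem 2

Let $\mathcal E$ be the event that (3), with the smallest allowed $\theta$, holds for every statistic in Step 1 whose four windows each have constant mean. Summing over powers of two $h\le n$,
$$\mathbb P(\mathcal E^c)\le\sum_h\frac nh\cdot8\Big(\frac{h\delta}{8n}\Big)^2\le\delta.$$

**Lemma 7.** *On $\mathcal E$, every flagged interval contains a change point. Suppose also that A2–A3 hold with $C_*$ large. Let $h\in[\Delta_k/1024,\Delta_k/4]$ be a power of two, and let $t\in h\mathbb Z$ satisfy $|t-\tau_k|\le h$. Then on $\mathcal E$ the interval $(t-3h,t+3h)$ is flagged, and*
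$$\theta_k^2/32\le S_h(t)\le15\theta_k^2.$$

*Proof.* If $(t-3h,t+3h)$ contains no change point, then (3) applies with $s=\theta=0$, so the interval is not flagged.

For the second claim, $\bar x_h\le21x_k$, and so $\varepsilon(h,\bar x_h)\le21\cdot1024\,\varepsilon_k$. For large $C_*$, A2 gives $h\ge C_0(b+\bar x_h)$, and A3 gives $C_1\nu(\theta_k;h,h,\bar x_h)\le\theta_k^2/63$.

The two left windows lie in the segment before $\tau_k$, and the two right windows in the segment after it. So $s=\theta_k^2$, and (3) gives $2\theta_k^2/63\le S_h(t)\le15\theta_k^2$. The flagging threshold is at most $\theta_k^2/63$. $\square$

**Lemma 8.** *On $\mathcal E$, we have $\widehat K=K$ and $|t_k-\tau_k|<3\Delta_k/512$ for all $k$.*

*Proof.* Let $h_k$ be the power of two in $(\Delta_k/1024,\Delta_k/512]$. By Lemma 7, a flagged interval of length $6h_k$ contains $\tau_k$. Either it is kept, or it meets a kept interval that is no longer than itself.

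In both cases, some kept interval of length at most $6h_k$ lies within distance $12h_k<\Delta_k$ of $\tau_k$. It contains a change point, and $\tau_k$ is the only candidate. This gives $K$ distinct kept intervals. There are no others, since kept intervals are disjoint and each contains a change point. $\square$

Fix $k$, and write $\tau,\theta,\Delta$ for $\tau_k,\theta_k,\Delta_k$. On $\mathcal E$, Lemma 8 gives $\widehat\Delta\in[3\Delta/4,5\Delta/4]$, and then $|t_k-\tau|<H/2$. Together with Lemma 7, this shows that Step 3 produces
$$\tfrac{3}{256}\Delta<H\le\tfrac5{128}\Delta,\qquad|z-\tau|\le H,\qquad\theta^2/64\le\vartheta^2\le15\theta^2.\tag{6}$$
Here $H$ and $\vartheta^2$ are powers of two, and $z\in H\mathbb Z$. So at most $2\cdot3\cdot10=60$ triples $(H,z,\vartheta)$ satisfy (6). A union bound over them will handle their dependence on the data.

Fix such a triple, a level $h\le H$ with $y_h\ge1$, and $t'\in h\mathbb Z$ with $|t'-\tau|<7h$. There are at most 14 such $t'$. Call the test at $t'$ *faulty* if it fails to fire although $|t'-\tau|\le h$, or fires although $|t'-\tau|\ge2h$.

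**Lemma 9.** *If $C_2$ and $C_*$ are large, this test is faulty with probability at most $8e^{-y_h}$.*

*Proof.* The reference windows lie in $(\tau-12H,\tau-9H]$ and $(\tau+9H,\tau+12H]$. The short windows lie in $(\tau-9h,\tau+9h]$. So the four windows are disjoint, and they lie in the two segments adjoining $\tau$ because $12H<\Delta$.

If $|t'-\tau|\le h$, the short windows are on opposite sides of $\tau$, and $s=\theta^2$. If $|t'-\tau|\ge2h$, they are on the same side, and $s=0$.

Take $C_2\ge C_0$. The equation $h=C_2\ell(\vartheta,H,y_h)$ gives $h\ge C_0(b+y_h)$. With (6) and A3, it also gives
$$\sigma^2\sqrt{\frac{r\varepsilon(H,y_h)}h}\le\frac{15\theta^2}{\sqrt{C_2}},\qquad\sigma^2\varepsilon(h,y_h)\le\frac{\theta^2}{C_*}+\frac{15\theta^2}{C_2}.$$
Choose $C_2,C_*$ so that $C_1\nu(\theta;h,H,y_h)\le\theta^2/40000$. The threshold $\vartheta^2/500$ lies in $[\theta^2/32000,\,0.03\theta^2]$. So the test is not faulty whenever (3) holds. $\square$

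Put $x'=x+10$. The function $y\mapsto\ell(\vartheta,H,y)$ is affine and increasing with nonnegative intercept, so $y_{2h}\ge2y_h$. The probability that some triple has a faulty test at a level with $y_h\ge x'$ is therefore at most
$$60\cdot14\cdot8\sum_{j\ge0}e^{-2^jx'}\le13440\,e^{-x'}\le e^{-x}.$$
Suppose that $\mathcal E$ holds and that there is no such test.

Let $h_*$ be the largest of $H,H/2,\dots$ with $y_{h_*}<x'$. We claim that $|t-\tau|<4h$ on reaching each level $h\ge h_*$. This holds at $h=H$. If it holds at a level $h>h_*$, then all candidates are within distance less than $7h$ of $\tau$. One of them is within $h$ of $\tau$, and its test fires. Every candidate whose test fires has $|t'-\tau|<2h$. This proves the claim at level $h/2$.

The moves at levels $h\le h_*$ total at most $6h_*$. Hence
$$|\widehat\tau_k-\tau|\le10h_*<10C_2\,\ell(\vartheta,H,x+10)\le C\ell(\theta,\Delta,x),$$
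by (6) and $x\ge1$. The last assertion of the theorem follows by a union bound over $k$. $\square$

### 4.3 Proof of Corollary 3

The bound on $\mathbb P(\mathcal E^c)$ and the first claim of Lemma 7 do not use A2–A3. On $\mathcal E$, the kept intervals are disjoint and each contains a change point. $\square$

### 4.4 Proof of Theorem 4

Consider a stretch of $D\le n$ consecutive times, and let $x\ge3$. Put
$$u=\varepsilon(D,x)/12,\qquad p=u/(1+u).$$
Let $\omega_1,\dots,\omega_D$ be independent Bernoulli$(p)$ variables.

**Lemma 10.** *There is a set $\mathcal S\subseteq\{0,1\}^D$ with $\pi:=\mathbb P(\omega\in\mathcal S)\ge e^{-x/4}$ and the following property. An adversary who draws $\omega$ conditionally on $\mathcal S$, and corrupts only times with $\omega_t=1$, satisfies C3. Under the hypothesis of (iii), $\mathcal S$ can be chosen so that (2) holds.*

*Proof.* We have $p\le u\le\frac14\max\{\eta,b/D,x/D\}$ and $e^{-x/4}<3/4$.

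- If the maximum is $x/D$, take $\mathcal S=\{0\}$. Then $\pi=(1+u)^{-D}\ge e^{-x/4}$.
- If it is $b/D$, take $\mathcal S=\{\sum_t\omega_t\le b\}$. Markov's inequality gives $\pi\ge3/4$.
- If it is $\eta$, take all patterns. Bernstein's inequality gives C3.

Under (iii), the first two choices obey (2). In the third case, take instead the patterns that obey (2). By the Chernoff bound, a given interval violates (2) with probability at most $(e/4)^{\eta k_0}\le(2n)^{-2}$. There are at most $n^2$ intervals, so $\pi\ge3/4$. $\square$

**Lemma 11.** *Let $1\le w\le D$ be an integer, and suppose that*
$$\theta^2\le\sigma^2u/2\qquad\text{or}\qquad w\theta^4\le ur\sigma^4/64.\tag{7}$$
*There are two mixtures of models on the stretch, all satisfying C1–C2, with the following properties.*

- *In mixture 1, the mean is a vector $v$ of norm $\theta$ throughout, and the adversary is that of Lemma 10.*
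- *In mixture 0, nothing is corrupted. The mean is $0$ for $t\le w$, and a vector $v'$ of norm $\theta$ for $t>w$.*
- *The laws $P_1,P_0$ of the observations satisfy $P_1\ge P_*$ and $P_0\ge\pi P_*$, for a measure $P_*$ of mass at least $3/4$.*

*In the first case of (7), $v=v'$ is non-random.*

*Proof.* We use the following calculation. Let a random vector equal $-e/u$ with probability $p$, and otherwise be drawn from a law with mean $e$ and covariance at most $\Sigma/2$. Since $p=u(1-p)$, this vector has
$$\text{mean }0\quad\text{and second moment}\ \preceq\Sigma/2+ee^\top/u.\tag{8}$$

*First case.* Let $v=v'$ be a top eigenvector of $\Sigma$ with norm $\theta$. Put $O_t=-v/u$ if $t\le w$ and $\omega_t=1$, and $O_t=v$ otherwise. By (8), the sequence $O$ is a valid inlier sequence for mixture 0. In mixture 1, the inliers are constantly $v$ and the adversary produces $O$. Take $P_*=P_1$.

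*Second case: construction.* Assume that the first case fails. Then $u<2\theta^2/\sigma^2$, and (7) gives $\theta^2<r\sigma^2/32$. Work in the range of $\Sigma$, in a basis where $\Sigma=\operatorname{diag}(\lambda_j)$. Put
$$a_j=\frac{\theta\lambda_j}{\sqrt{\operatorname{tr}(\Sigma^2)}},\qquad\phi_j=\frac{2a_j^2}{\lambda_j}\le\frac{2\theta^2}{r\sigma^2}<1.$$
Let $v_j=\pm a_j$ with independent uniform signs, so that $\|v\|=\theta$. Let $B_{tj}$ be Bernoulli$(\phi_j)$ variables, independent of each other and of $(v,\omega)$. For $t\le w$, put $T_t=(B_{tj}v_j/\phi_j)_j$. Given $v$, these vectors are independent, with mean $v$ and covariance at most $\Sigma/2$.

Define the set of revealed coordinates
$$R_t=\{j:\ B_{ij}=1\text{ and }\omega_i=0\text{ for some }i\le\min(t,w)\}.$$
Obtain $v'$ from $v$ by drawing fresh signs on $R_w$. Let $e_t$ agree with $v$ on $R_{t-1}$ and vanish elsewhere. Set
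$$
O_t=\begin{cases}
T_t,&t\le w,\ \omega_t=0,\\
-e_t/u,&t\le w,\ \omega_t=1,\\
v,&t>w,\ \omega_t=0,\\
v'-(v-v')/u,&t>w,\ \omega_t=1.
\end{cases}
$$
Put $L_t=\sum_{j\in R_t}a_j^2/\lambda_j$ and $\mathcal A=\{L_w\le u/8\}$. For every $\omega$,
$$\mathbb E[L_w\mid\omega]\le w\sum_j\frac{\phi_ja_j^2}{\lambda_j}=\frac{2w\theta^4}{\operatorname{tr}(\Sigma^2)}\le\frac u{32}.$$
Hence $\mathbb P(\mathcal A\mid\omega)\ge3/4$. Define $P_*(F)=\mathbb P(O\in F,\ \mathcal A\mid\omega\in\mathcal S)$.

*Mixture 1.* The mixing variable is $v$. The inliers are $T_t$ for $t\le w$, and $v$ afterwards. The adversary draws $\omega$ conditionally on $\mathcal S$ and produces $O$. Clearly $P_1\ge P_*$.

*Mixture 0.* The mixing variable is $v'$, and $\omega$ is unconditioned. Let $\mathcal G_t$ be generated by $(\omega_i,O_i)_{i\le t}$. For $t\le w$, this field determines $R_t$ and the signs of $v$ on $R_t$, while the other signs remain independent and uniform. In particular, $v'$ is uniform given $\mathcal G_w$, and so it is independent of $\mathcal G_w$.

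Let $t\le w$. Given $v'$, $\mathcal G_{t-1}$ and $\omega_t=0$, the vector $O_t$ has mean $e_t$. Its coordinates are independent, with variances at most $a_j^2/\phi_j=\lambda_j/2$. So (8) applies conditionally to $O_t$, with $e=e_t$.

Let $t>w$. Now $v$ is determined by $v'$ and $\mathcal G_w$. So (8) applies conditionally to $O_t-v'$, with $e=v-v'$.

In both cases $e^\top\Sigma^{-1}e\le4L_{t-1}$. If $L_{t-1}\le u/8$, it follows that $ee^\top\preceq u\Sigma/2$, and the second moment in (8) is at most $\Sigma$. Set $X_t=O_t$ on this predictable event. Otherwise set $X_t$ equal to its prescribed mean, $0$ or $v'$. Given $v'$, the sequence $X$ satisfies C1–C2. It equals $O$ on $\mathcal A$, so $P_0\ge\pi P_*$. $\square$

**Proof of (i).** If $\Delta\le b$, take noiseless data with a last segment of length $\Delta$. The adversary can overwrite that segment, so $K=1$ and $K=0$ give the same observations.

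Otherwise take $w=D=\Delta$ and $x=\log(n/(\Delta\delta))\ge3$. The hypothesis gives $\theta^2\le\sigma^2\varepsilon/30$ or $\Delta\theta^4\le r\sigma^4\varepsilon/900$. Since $u=\varepsilon/12$, condition (7) holds.

Use the stretches $(i\Delta,(i+1)\Delta]$ for $1\le i\le n_0$, where $n_0=\lfloor n/\Delta\rfloor-2\ge n/(4\Delta)$. Set the data to zero elsewhere. Under the null, run independent copies of mixture 0 on these stretches, so that $K=0$. Under the alternative, replace one uniformly chosen copy by mixture 1, so that $K=2$. All the component models belong to $\mathcal P$.

Let $f=dP_*/dP_0\le1/\pi$, and let $\bar f$ be the average of $f$ over the $n_0$ stretches. The alternative law dominates $\bar f\,dP_{\rm null}$, a measure of mass at least $3/4$. Independence gives $\mathbb E_{\rm null}\bar f^2\le1+1/(n_0\pi)$. Also $\pi\ge e^{-x/4}\ge\delta^{1/4}\Delta/n$.

If $P_{\rm null}(\widehat K\ne0)\le\delta$, the Cauchy–Schwarz inequality yields
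$$P_{\rm alt}(\widehat K\ne0)\le\tfrac14+\sqrt{\delta+4\delta^{3/4}}\le\tfrac34.$$
So some model in the alternative has error probability at least $1/4>\delta$.

**Proof of (ii).** We compare $\tau_1=n-\Delta-w$ (hypothesis 1) with $\tau_1=n-\Delta$ (hypothesis 0). The data are zero up to time $n-\Delta-w$. Put $c=3/5000$. By (1), at least one of the following holds.

- *$w\le cb$.* With noiseless data, the adversary overwrites the $w$ disputed points. The two hypotheses give the same observations, so one of them has error probability at least $1/2$.
- *$w\le c\sigma^2(b+x)/\theta^2$.* Take $D=w$. Then $\theta^2\le12c\sigma^2u\le\sigma^2u/2$. Apply the first case of Lemma 11 to the disputed points, and append $\Delta$ noiseless copies of $v$.
- *$w\theta^4\le cr\sigma^4\varepsilon(\Delta,x)$.* Take $D=\Delta+w\le2\Delta$. Then $\varepsilon(\Delta,x)\le24u$, and $24c\le1/64$. Apply Lemma 11 to the last $D$ points.

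In the last two cases, let $F$ be the event $|\widehat\tau_1-(n-\Delta-w)|<w/2$. On $F$, the error under hypothesis 0 exceeds $w/2$. Either $P_1(F^c)>1/4$, or else $P_*(F)\ge1/2$ and hence $P_0(F)\ge e^{-x/4}/2$. For $x\ge3$, both bounds exceed $2e^{-x}$. Some component of the relevant mixture has an error probability at least as large.

**Proof of (iii).** Each adversary above either corrupts at most $b=\eta k_0$ points in total or is supplied by Lemma 10. Both kinds obey (2). $\square$

## 5 Conclusion

For martingale noise with bounded covariance, we have determined up to constants when contaminated changes can be counted and how well they can be located, apart from the logarithmic term for very large jumps. The hope for dimension-free guarantees is borne out for the smallest detectable jump. It fails for localization, where persistent contamination costs $\eta\operatorname{tr}(\Sigma^2)/\theta^4$ regardless of segment length.

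Two questions remain open here. One is whether the rates can be attained in polynomial time for $d>1$ and all $\eta<1/2$. The other is how much they improve for independent inliers. This study is theoretical, and the constants would need calibration for practical use.
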